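# Nested Sequential Simulation of Intra-Horizon Risk: The Optimal Cost Exponent for Every Monitoring Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nested simulation of the probability that a portfolio loss reaches a threshold on at least one of many monitoring dates. The loss is a continuous risk-neutral martingale, observed only through inner samples. We assume finite moments, a square-integrable change of measure, a margin condition at the threshold, and local Itô–Taylor approximability of order $r\ge1$. No Markov property or lower bound on volatility is required. For every closed set of dates, the worst-case number of samples needed for root mean squared error $\varepsilon$ is $\varepsilon^{-2}N(\varepsilon^{2/r})$, up to constants and an arbitrarily small power of $\varepsilon$. Here $N(\delta)$ is the largest number of monitoring dates spaced at least $\delta$ apart. The upper bound comes from a sequential search over dates. The lower bound applies to every adaptive estimator that sees only inner samples. Under continuous monitoring, the optimal mean squared error from $k$ samples is $k^{-r/(r+1)+o(1)}$.

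## 1. Introduction

A margin call, a stop-loss limit or a capital breach can occur on any day before the risk horizon. The relevant risk measure is then the probability that the loss reaches a threshold at some monitoring date. If the portfolio must be valued by Monte Carlo, each date in each scenario poses its own inner simulation problem.

For a single date, Broadie, Du and Moallemi (2011) showed that sequential allocation of inner samples improves the order of convergence. With a budget of $k$ samples, their method lowers the mean squared error (MSE) from order $k^{-2/3}$ to nearly $k^{-4/5}$. Giles and Haji-Ali (2019) later reached $k^{-1}\log^2k$. Both methods spend samples where the answer is still in doubt.

We ask how far this principle goes when the doubt concerns the date as well as the scenario. Treating all dates alike multiplies the cost by their number. Skipping dates risks missing a short breach, and the volatility that would tell us which dates can be skipped is unknown. Our results are as follows.

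1. *We give a sequential algorithm that chooses the dates at which to revalue.*

   It measures the local variability of the loss from inner samples and discards time intervals that cannot contain a higher peak. It needs no volatility or variance as input.

2. *We bound its cost for every monitoring schedule.*

   Under Assumptions 1 and 2 below (moments, smoothness of order $r$, and a margin condition), it attains MSE $\varepsilon^2$ with at most $\varepsilon^{-2-\theta}N(\varepsilon^{2/r})$ samples. This holds for any $\theta>0$ and all small $\varepsilon$. The model may be non-Markovian or degenerate, and the number of risk factors enters only through the constants in the assumptions.

3. *We prove that the exponent is optimal.*

   For every schedule and every $r\ge1$, an estimator that sees only inner samples needs order $\varepsilon^{-2}N(\varepsilon^{2/r})$ of them in some model satisfying these assumptions.

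Table 1 lists some special cases. Bounded volatility alone makes continuous monitoring polynomially more expensive than a single date, whatever the sampling rule. In smooth diffusion models, the extra cost is less than any power of $1/\varepsilon$.

| Monitoring | Model | Samples for MSE $\varepsilon^2$ |
|---|---|---|
| $n$ equally spaced dates | smoothness $r$ | $\varepsilon^{-2}\min(n,\varepsilon^{-2/r})$ |
| continuous | bounded volatility | $\varepsilon^{-4}$ |
| continuous | $H$-Hölder volatility, $H\le1/2$ | $\varepsilon^{-2-2/(1+2H)}$ |
| continuous | smooth diffusion and value function | $\varepsilon^{-2}$ |

*Table 1: Worst-case cost under Assumptions 1 and 2, up to constants and a factor $\varepsilon^{-\theta}$. Proposition 1 defines the last three model classes.*

Section 2 sets up the problem, and Section 3 discusses the fixed-grid benchmark. Section 4 describes the algorithm and Section 5 states the theorems. Section 6 treats drawdowns and Section 7 concludes. The longer proofs are in the Appendix.

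### 1.1. Literature Review

Uniform nested estimators were analyzed by Lee (1998) and Gordy and Juneja (2010). The sequential idea of Broadie et al. (2011) was combined with multilevel Monte Carlo (Giles, 2008) by Giles and Haji-Ali (2019). Haji-Ali et al. (2022) gave a general framework, and Crépey et al. (2024) treated value-at-risk. Xu and Wang (2026) use preintegration. The risk measures in these papers refer to one date.

Our outer stage is the multilevel selective refinement of Elfverson et al. (2016), and we claim no novelty for it. That method requires a routine that computes the quantity of interest to a prescribed accuracy. Our task is to build this routine for the peak loss and to show that the resulting cost exponent cannot be improved.

Bakshi and Panayotov (2010) study intra-horizon risk in explicit price models. Asmussen et al. (1995) and Broadie et al. (1997) quantify the error made by monitoring a Brownian path on a grid.

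The closest algorithmic work concerns adaptive optimization of one Brownian path, with exact evaluations (Calvin et al., 2017; Grill et al., 2018) or noisy ones (Wang et al., 2022). We borrow their bisection structure. Their confidence bounds use the known law of the path, which is unavailable here.

Two lemmas replace that knowledge. Lemma 2 is in the spirit of the lemma of Norris (1986), by which a small Itô process must have small coefficients. Lemma 3 is a relative of the upcrossing inequality of Dubins (1962). The lower bound applies Le Cam's two-point method (see Tsybakov, 2009).

## 2. Problem Formulation: Nested Simulation over a Horizon

Scale the monitoring period to $[0,1]$. Let $(\mathcal F_t)$ be a filtration, $\mathsf Q$ the risk-neutral measure, and $W$ a $d$-dimensional $(\mathcal F_t)$-Brownian motion under $\mathsf Q$. The period may begin in the future, so $\mathcal F_0$ need not be trivial.

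Let $Z$ be the discounted loss realized at final maturity. The mark-to-market loss is the martingale
$$L_t\triangleq\mathsf E_{\mathsf Q}[Z\mid\mathcal F_t],$$
which we assume to be continuous. Fix a nonempty closed set $\mathcal T\subset[0,1]$ of monitoring dates and a threshold $c$. With $\mathsf P$ the real-world measure, we wish to estimate
$$\alpha\triangleq\mathsf P(M\ge c),\qquad M\triangleq\max_{t\in\mathcal T}L_t .$$

A *scenario* $\omega$ is a history up to time 1, drawn from $\mathsf P$. An *inner sample* at $(\omega,t)$ is a draw from the $\mathsf Q$-conditional law of $Z$ given $\mathcal F_t$, evaluated at $\omega$. Scenarios are independent, and inner samples are independent given the scenarios.

At each step, an *estimator* chooses an old or new scenario and any date $t\in[0,1]$, and receives one inner sample. Its choices may be randomized and may depend on all earlier samples. It observes nothing else. As in Broadie et al. (2011), cost is the number of inner samples.

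Let $N(\delta)$ be the largest size of a subset of $\mathcal T$ whose points are at least $\delta$ apart. Then $\mathcal T$ is covered by $N(\delta)$ intervals of length $2\delta$. Hence, for $\delta'\le\delta$,
$$N(\delta')\le3N(\delta)\,\delta/\delta', \tag{1}$$
and at most $4N(\delta)\delta/\delta'$ closed cells of a grid of mesh $\delta'$ meet $\mathcal T$. Given $r$, we abbreviate $N_h\triangleq N(h^{2/r})$.

## 3. Sampling on a Fixed Grid

The following informal calculation serves as a benchmark and is not used in the proofs.

Estimating $L$ to accuracy $h$ at each of $n$ dates takes about $nh^{-2}$ samples. Selective refinement then estimates $\alpha$ to accuracy $\varepsilon$ with about $n\varepsilon^{-2}$ samples. Under continuous monitoring, a grid of $n$ dates misses the peak of a Brownian path by order $n^{-1/2}$ (Asmussen et al., 1995). This leads to $n\approx\varepsilon^{-2}$ and a total cost of about $\varepsilon^{-4}$.

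Smooth model coefficients do not change this calculation, because the paths remain as rough as Brownian motion. We will see that the exponent 4 is optimal for $r=1$, and that a sequential choice of dates lowers it for every $r>1$.

## 4. Sequential Search

Suppose the largest loss found so far in a scenario is $\hat M$, and the estimated loss at one monitoring date in an interval $I$ is $\hat L_I$. The interval deserves more attention only if the gap $\hat M-\hat L_I$ is small compared with the variability of $L$ on $I$. We measure that variability on a short grid inside $I$. The comparison plays the role, across dates, that the error margin of Broadie et al. (2011) plays across scenarios.

Fix $r\ge1$, a large integer $\lambda$ and an accuracy $h\le1$. Put
$$\Lambda\triangleq\lambda^{2r},\qquad \eta\triangleq\frac h{7\Lambda},\qquad m\triangleq\lceil\lambda\eta^{-2}\rceil,\qquad B\triangleq\lceil\lambda\eta^{-2/r}\rceil .$$
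Divide $[0,1]$ into $B$ equal closed *blocks*. A *window of generation $g$* is a closed interval that is obtained from a block by $g$ bisections and meets $\mathcal T$. Let $B_0$ be the number of windows of generation 0. For a window $I$, let $\tau_I\triangleq\min(I\cap\mathcal T)$.

> **Algorithm 1: SEARCH$(\omega,h)$.**
>
> 1. Set $\hat M\leftarrow-\infty$ and make all windows of generation 0 active.
> 2. Examine each active window $I$ as follows.
>    - Average $m$ fresh inner samples at $\tau_I$ to get $\hat L_I$, and set $\hat M\leftarrow\max(\hat M,\hat L_I)$.
>    - Average $m$ fresh samples at each of $\lambda+1$ equally spaced points of $I$, including its endpoints. Let $\hat R_I$ be the largest absolute difference between consecutive averages.
> 3. Keep an active window $I$ if
> $$\hat M-\hat L_I<\Lambda(\hat R_I-3\eta), \tag{2}$$
> and discard it otherwise.
> 4. The new active windows are those halves of kept windows that meet $\mathcal T$. If there are none, return $\hat M$. Otherwise go to step 2.
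>
> Return the current $\hat M$ rather than examine more than $B_0\lambda^{6r+2}$ windows in total.

The outer stage repeats the search with increasing accuracy until the scenario is clearly on one side of the threshold. Given $\varepsilon$ and $\theta\in(0,1)$, set $\lambda\triangleq\lfloor\varepsilon^{-\theta/(26r)}\rfloor$ and $h_j\triangleq2^{-j}$. Let $\bar\ell$ be the smallest integer with $h_{\bar\ell}\le\varepsilon/\lambda$.

> **Algorithm 2: HORIZON$(\varepsilon,\theta)$.**
>
> 1. For each $\ell=0,\dots,\bar\ell$, generate $n_\ell\triangleq2^{2\bar\ell-\ell}$ scenarios.
> 2. In each scenario of level $\ell$, compute $\hat M_j\leftarrow\text{SEARCH}(\omega,h_j)$ for $j=0,1,\dots$. Stop at the first index $j^*$ with $|\hat M_{j^*}-c|>h_{j^*}$ or $j^*=\ell$.
> 3. Set $D_j\triangleq\mathbb I\{\hat M_{\min(j,j^*)}\ge c\}$ for $0\le j\le\ell$, and $D_{-1}\triangleq0$.
> 4. Average $D_\ell-D_{\ell-1}$ over the scenarios of level $\ell$. Return the sum of these averages over $\ell$, clipped to $[0,1]$.
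>
> Return 0 rather than make more than $\lambda4^{\bar\ell-j}$ calls with accuracy $h_j$, for any $j$.

## 5. Analysis

### 5.1. Assumptions

We measure smoothness by how well $L$ is approximated by a finite Itô–Taylor expansion. For a word $w=w_1\cdots w_j$ in the letters 0 and 1, define
$$J_w[a](s,t)\triangleq\int_{s<t_1<\dots<t_j<t}a\;dW^{w_1}_{t_1}\cdots dW^{w_j}_{t_j},\qquad dW^0_t\triangleq dt,\quad dW^1_t\triangleq dW_t .$$
Here $a$ is a tensor, and each Brownian integration contracts its first remaining index. Tensors carry the Euclidean norm. The *weight* $\langle w\rangle$ counts 1 for each letter 0 and $1/2$ for each letter 1.

Let $\mathcal W$ be the set of words that have length at most $r$ and end in 1. A *polynomial martingale started at $s$* is a scalar process
$$X_t=X_s+\sum_{w\in\mathcal W}J_w[a_w](s,t),$$
where $X_s$ and the $a_w$ are $\mathcal F_s$-measurable. All norms $\|\cdot\|_p$ are taken under $\mathsf Q$.

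**Assumption 1.** *For a real number $r\ge1$, there are finite constants $K_p$, $p\ge2$, such that:*

1. *$\|Z\|_p\le K_p$ for all $p$, and $\mathsf P\ll\mathsf Q$ on $\mathcal F_1$ with $\|d\mathsf P/d\mathsf Q\|_2\le K_2$.*
2. *For each $I=[s,s+\Delta]\subset[0,1]$ there is a polynomial martingale $X$ started at $s$ such that, for all $p$,*
$$\Big\|\sup_I|L-L_s|\Big\|_p\le K_p\Delta^{1/2},\qquad\Big\|\sup_I|L-X|\Big\|_p\le K_p\Delta^{r/2}.$$

**Assumption 2.** *There is a constant $\kappa$ with $\mathsf P(|M-c|\le x)\le\kappa x$ for all $x>0$.*

Assumption 2 holds if $M$ has a bounded density near $c$. Whatever the law of $M$, it holds for Lebesgue-almost every $c$ with some finite $\kappa$, because a distribution function is differentiable almost everywhere.

**Proposition 1.** *Part 2 of Assumption 1 holds in the following cases.*

*(a) It holds with $r=1+2H$, $0\le H\le1/2$, if $dL=\sigma\,dW$ and, for all $p$, $\sup_t\|\sigma_t\|_p<\infty$ and $\|\sigma_t-\sigma_s\|_p\le C_p|t-s|^H$. Bounded volatility is covered by $H=0$.*

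*(b) It holds for every $r$ if $L_t=v(t,S_t)$ in the following setting. The process $S$ solves a stochastic differential equation driven by $W$, with $\sup_t\|S_t\|_p<\infty$ for all $p$. The function $v$ and the coefficients are smooth, and they and all their derivatives have polynomial growth.*

Case (b) includes the put option example of Broadie et al. (2011), with $S$ the log price. It also allows hedged portfolios whose volatility vanishes in some states.

### 5.2. Accuracy of the Search

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\nu,q>0$. There is $\lambda_0$, depending only on $r,\nu,q$ and $(K_p)$, with the following property. For $\lambda\ge\lambda_0$ and $\lambda^{-\nu}\le h\le1$, SEARCH uses at most $\lambda^{20r}h^{-2}N_h$ inner samples, and*
$$\mathsf P\big(|\hat M-M|>h\big)\le\lambda^{-q}.$$

The proof is in Appendices A.2 and A.3. Smoothness ensures that a large excursion in a window leaves a visible trace on its grid, so discarding is safe. The martingale property ensures that few windows are kept. A martingale that often moves by a fair fraction of its distance from a level will soon cross that level.

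### 5.3. Cost of the Estimator

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\theta\in(0,1)$. There is $\varepsilon_0>0$, depending only on $r,\theta,\kappa$ and $(K_p)$, such that for $\varepsilon\le\varepsilon_0$ the HORIZON estimate $\hat\alpha$ satisfies $\mathsf E(\hat\alpha-\alpha)^2\le\varepsilon^2$. On every run it uses at most*
$$\varepsilon^{-2-\theta}N(\varepsilon^{2/r})$$
*inner samples.*

*Proof.* First ignore the caps in Algorithm 2, and imagine that all $\bar\ell+1$ searches are run in each scenario. For small $\varepsilon$ we have $h_{\bar\ell}\ge\varepsilon/(2\lambda)\ge\lambda^{-54r/\theta}$. By Theorem 1 with $q$ large, all searches in a scenario meet their accuracy except with probability $h_{\bar\ell}$.

Suppose they do. Then search $j\ge1$ is needed only if $|M-c|\le2h_{j-1}=4h_j$. Also, $D_{\bar\ell}$ differs from $\mathbb I\{M\ge c\}$ only if $|M-c|\le h_{\bar\ell}$.

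Put $\kappa'\triangleq4\kappa+1$. It follows that search $j$ is needed with probability at most $\kappa'h_j$, and that the unclipped sum has bias at most $\kappa'h_{\bar\ell}$. The difference $D_\ell-D_{\ell-1}$ vanishes unless search $\ell$ is needed. So the variance is at most
$$\sum_{\ell}\kappa'h_\ell/n_\ell=\kappa'(\bar\ell+1)h_{\bar\ell}^2 .$$

The number of calls with accuracy $h_j$ is a sum of independent indicators with mean at most $2\kappa'4^{\bar\ell-j}$. By Chernoff's bound, for large $\lambda$ it exceeds its cap with probability at most $e^{-\lambda/2}$. Since $\bar\ell=O(\log\lambda)$, for small $\varepsilon$,
$$\mathsf E(\hat\alpha-\alpha)^2\le\big(\kappa'^2+\kappa'(\bar\ell+1)\big)\varepsilon^2/\lambda^2+(\bar\ell+1)e^{-\lambda/2}\le\varepsilon^2 .$$

The caps limit the cost to $(\bar\ell+1)\lambda^{20r+1}4^{\bar\ell}N_{h_{\bar\ell}}$. Here $4^{\bar\ell}\le4\lambda^2\varepsilon^{-2}$, and (1) gives $N_{h_{\bar\ell}}\le12\lambda^2N_\varepsilon$. For small $\varepsilon$ the cost is therefore at most $\lambda^{26r}\varepsilon^{-2}N_\varepsilon\le\varepsilon^{-2-\theta}N_\varepsilon$. ∎

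### 5.4. Optimality

**Theorem 3.** *Fix $r\ge1$ and $c$. There are constants $(K_p)$, $\gamma_*>0$ and $\varepsilon_0>0$ such that the following holds for every nonempty closed $\mathcal T$ and every $\varepsilon\le\varepsilon_0$. Suppose an estimator, in the sense of Section 2, uses at most $k$ inner samples. Suppose its MSE is at most $\varepsilon^2$ in every model satisfying Assumptions 1 and 2 with these $(K_p)$ and $\kappa=2$. Then*
$$k\ge\gamma_*\,\varepsilon^{-2}N(\varepsilon^{2/r}).$$
*It suffices to consider models with $d=1$ and $\mathsf P=\mathsf Q$.*

The proof is in Appendix A.4. A lower bound for deterministic optimization would hide a bump in the path. A martingale, however, cannot rise and then return with certainty. Some excursions end away from their starting level, and these reveal how often excursions occur.

We therefore use two models in which the visible excursions have the same law. In one, a hidden excursion is followed by a second excursion in the same scenario. In the other, the two occur in different scenarios. This changes the fraction of scenarios with a breach, and only finding a hidden excursion can reveal the difference.

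For $\mathcal T=[0,1]$, $N(\varepsilon^{2/r})$ is of order $\varepsilon^{-2/r}$. The two theorems then give the following.

**Corollary 1.** *Consider continuous monitoring and the class of models satisfying Assumptions 1 and 2, with constants at least as large as those of Theorem 3. The smallest worst-case MSE attainable with $k$ inner samples is $k^{-r/(r+1)+o(1)}$.*

The last row of Table 1 follows by taking $r$ large in Theorem 2.

## 6. Drawdowns

Loss limits are often measured from the best level reached so far. Define the maximum drawdown
$$M^{\downarrow}\triangleq\max\{L_t-L_s:\ s\le t,\ s,t\in\mathcal T\}.$$

**Corollary 2.** *Let $c>0$. Suppose Assumption 1 holds, and Assumption 2 holds for $M^\downarrow$. For each $\theta\in(0,1)$ and all small $\varepsilon$, the probability $\mathsf P(M^\downarrow\ge c)$ can be estimated with MSE at most $\varepsilon^2$ from $\varepsilon^{-2-\theta}N(\varepsilon^{2/r})$ inner samples.*

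*Proof.* Divide $[0,1]$ into $\lambda$ equal closed cells. In each cell $i$ that meets $\mathcal T$, apply SEARCH with accuracy $h/2$ to $L$ and to $-L$. This estimates the largest and smallest monitored values $M_i^+$ and $M_i^-$ in that cell.

By Assumption 1, Markov's inequality and Cauchy–Schwarz, $L$ oscillates by at most $c/2$ on every cell, except with $\mathsf P$-probability $O(\lambda^{-q})$ for every $q$. In that case
$$\max(M^\downarrow,c/2)=\max\Big(c/2,\ \max_{i<j}(M_j^+-M_i^-)\Big).$$
So $\max(M^\downarrow,c/2)$ is estimated with the accuracy and confidence of Theorem 1. By (1), the cost bound grows by a factor of at most $96\lambda\le\lambda^2$. This variable satisfies Assumption 2 with constant $\max(\kappa,2/c)$. Now repeat the proof of Theorem 2 with $28r$ in place of $26r$. ∎

## 7. Conclusion

Under our assumptions, the worst-case cost of intra-horizon nested simulation is the Monte Carlo cost $\varepsilon^{-2}$ times the number of monitoring dates that are distinct at resolution $\varepsilon^{2/r}$, up to a factor $\varepsilon^{-\theta}$.

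The results identify exponents. The powers of $\lambda$ were chosen to keep the proofs short, and we make no claim about performance at practical budgets.

Two questions remain open. The first concerns jumps. Between jumps the loss has a drift, and Lemma 3 no longer applies. The second concerns estimators with more access to the model. Theorem 3 does not cover those that inspect risk factors or start new outer paths from the middle of a scenario.

## A. Proofs

We work under $\mathsf Q$ unless stated otherwise. Write $\|\cdot\|_{p|t}$ for the $L^p$ norm conditional on $\mathcal F_t$, and $\operatorname{osc}_IX\triangleq\max_IX-\min_IX$. In the three lemmas, constants $C_p$ depend only on $p$ and $r$, and constants $\gamma_i>0$ only on $r$.

### A.1. Preliminaries

We use the Burkholder–Davis–Gundy inequality in Hilbert space (Marinelli and Röckner, 2016). For $p\ge2$ it gives
$$\Big\|\sup_t\Big|\int_0^tY\,dW\Big|\Big\|_p\le C_p\Big\|\Big(\int|Y|^2dt\Big)^{1/2}\Big\|_p,$$
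with $C_p$ independent of all dimensions. Applying this or Minkowski's inequality once per letter shows that, for $\mathcal F_t$-measurable $a$,
$$\Big\|\sup_{t\le t'\le t+\Delta}|J_w[a](t,t')|\Big\|_{p|t}\le C_p|a|\Delta^{\langle w\rangle}. \tag{3}$$
If $a$ is an adapted process in the innermost integral, the unconditional bound holds with $\sup_u\|a_u\|_p$ in place of $|a|$.

Now suppose that $dL=L^1dW$ and that $dL^w=L^{0w}dt+L^{1w}dW$ for $w\in\mathcal W$. Let $X$ be the polynomial martingale with $X_s=L_s$ and $a_w=L^w_s$. Repeated substitution expresses $L-X$ as a sum of iterated integrals over the words of length $\lfloor r\rfloor+1$ that end in 1. Summing over those words,
$$\Big\|\sup_{[s,s+\Delta]}|L-X|\Big\|_p\le C_p\sum_w\Delta^{\langle w\rangle}\sup_t\|L^w_t\|_p,\qquad\text{with }\langle w\rangle\ge r/2\text{ in every term}. \tag{4}$$

*Proof of Proposition 1.* In both cases the bound of order $\Delta^{1/2}$ follows from the Burkholder–Davis–Gundy inequality. For (a), take $X_t=L_s+\sigma_s(W_t-W_s)$ and apply the same inequality to $\int(\sigma_u-\sigma_s)\,dW_u$. For (b), $L$ has no drift because it is a martingale. By Itô's formula each $L^w_t$ is a smooth function of $(t,S_t)$ with polynomial growth, so (4) applies. ∎

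Let $X$ be a polynomial martingale started at $s$. For $u\in\mathcal W$, define its coefficients at time $t$ by
$$X^u_t\triangleq\sum_{v:\,vu\in\mathcal W}J_v[a_{vu}](s,t),$$
where the empty word $v$ contributes $a_u$. Splitting each iterated integral at $t$ gives, for $s\le t\le t'$,
$$X_{t'}-X_t=\sum_{u\in\mathcal W}J_u[X_t^u](t,t'),\qquad X^u_{t'}-X^u_t=\sum_{v\ne\emptyset:\,vu\in\mathcal W}J_v[X_t^{vu}](t,t'). \tag{5}$$

Define the local scale
$$A(t,\Delta)\triangleq\max_{u\in\mathcal W}|X^u_t|\,\Delta^{\langle u\rangle}.$$
Since $1/2\le\langle u\rangle\le r-1/2$, for $x\ge1$ we have
$$x^{1/2}A(t,\Delta)\le A(t,x\Delta)\le x^{r-1/2}A(t,\Delta). \tag{6}$$

**Lemma 1.** *Let $\xi\triangleq X_{t+\Delta}-X_t$ and $v\triangleq\|\xi\|_{2|t}$. Then $\xi$ has conditional mean zero. There are $\gamma_0,\gamma_1\in(0,1)$ such that, for both signs,*
$$v\ge\gamma_1A(t,\Delta),\qquad\mathsf E[\xi^4\mid\mathcal F_t]\le v^4/\gamma_0,\qquad\mathsf Q(\pm\xi\ge\gamma_0v\mid\mathcal F_t)\ge\gamma_0 .$$

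*Proof.* Condition on $\mathcal F_t$ and rescale so that $t=0$ and $\Delta=1$. Write $u=0^{n_1}1\cdots0^{n_j}1$. Integrating out the time variables shows that $J_u[a]$ is the $j$-fold Wiener integral of $a\pi_u$ over $0<s_1<\dots<s_j<1$, where
$$\pi_u\triangleq\prod_{i=1}^j\frac{(s_i-s_{i-1})^{n_i}}{n_i!},\qquad s_0\triangleq0 .$$
These integrals have mean zero and are orthogonal for different $j$.

For fixed $j$, the $\pi_u$ are distinct monomials in the gaps, so their Gram matrix is positive definite. Applying this to each tensor coordinate gives
$$\int\Big|\sum_ua_u\pi_u\Big|^2\ge\gamma_1^2\sum_u|a_u|^2 .$$
With (5) and the Itô isometry, this proves the first bound. Combining it with (3) gives $\mathsf E\xi^4\le Cv^4$ for some $C\ge1$ depending only on $r$.

The last claim is trivial if $v=0$. Otherwise Hölder's inequality gives $\mathsf E|\xi|\ge v/\sqrt C$, so $\mathsf E\xi^\pm\ge v/(2\sqrt C)$. By the Paley–Zygmund inequality, $\xi^\pm\ge v/(4\sqrt C)$ with probability at least $1/(16C)$. Take $\gamma_0=1/(16C)$. ∎

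### A.2. Two Properties of Polynomial Martingales

**Lemma 2.** *Let $I=[t,t+\Delta]$, $t_i\triangleq t+i\Delta/\lambda$ and $R_I\triangleq\max_{0\le i<\lambda}|X_{t_{i+1}}-X_{t_i}|$. Suppose $\lambda$ exceeds a constant depending only on $r$. Then for each $p\ge2$, with probability at least $1-C_p\lambda^{-p/2}$,*
$$\operatorname{osc}_IX\le\lambda^{2r}R_I\qquad\text{and}\qquad\gamma_1A(t',\Delta)\ge\lambda^{-r}R_I\quad\text{for all }t'\in I. \tag{7}$$

*Proof.* Condition on $\mathcal F_t$. Put $\bar A\triangleq A(t,\lambda\Delta)$, and let $u$ attain the maximum that defines it. If $\bar A=0$, then $X$ is constant on $I$ and there is nothing to prove.

Otherwise, maximality of $u$ gives $|X^{vu}_t|\Delta^{\langle v\rangle}\le\lambda^{-1/2}|X^u_t|$ for nonempty $v$ with $vu\in\mathcal W$. By (3), (5) and (6),
$$\|\operatorname{osc}_IX\|_{p|t}\le C_p\lambda^{-1/2}\bar A,\qquad\Big\|\sup_{t'\in I}|X^u_{t'}-X^u_t|\Big\|_{p|t}\le C_p\lambda^{-1/2}|X_t^u| .$$
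By Markov's inequality, except with probability $C_p\lambda^{-p/2}$,
$$R_I\le\operatorname{osc}_IX\le\bar A\qquad\text{and}\qquad A(t',\lambda\Delta)\ge\bar A/2\quad\text{for all }t'\in I. \tag{8}$$
By (6), this gives $A(t',\Delta)\ge\lambda^{1/2-r}R_I/2$. The second part of (7) follows when $\lambda\ge4/\gamma_1^2$.

Next apply Lemma 1 to the $\lambda$ grid steps in succession. Except with probability $(1-\gamma_0)^\lambda$, some step satisfies
$$|X_{t_{i+1}}-X_{t_i}|\ge\gamma_0\gamma_1A(t_i,\Delta/\lambda)\ge\gamma_0\gamma_1\lambda^{1-2r}A(t_i,\lambda\Delta).$$
Together with (8), this gives $\bar A\le\lambda^{2r}R_I$ when $\lambda\ge2/(\gamma_0\gamma_1)$. The first part of (7) follows. ∎

**Lemma 3.** *Fix dates $s\le t_1<\dots<t_n$, a level $y$, and numbers $0<a<b$ and $0<\rho\le1$. Put $Y_i\triangleq y-X_{t_i}$ and $v_i\triangleq\|Y_{i+1}-Y_i\|_{2|t_i}$. For every $x>0$,*
$$\mathsf Q\Big(Y_1,\dots,Y_n\in[a,b],\ \ \#\{i<n:v_i\ge\rho Y_i\}\ge x\Big)\le2\exp\Big(-\frac{\gamma_2\rho^2x}{\log(eb/a)}\Big).$$

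*Proof.* Set
$$\beta\triangleq\frac{\gamma_0^2}{7\log(eb/a)},\qquad\gamma\triangleq\frac{\gamma_0^3}{32},\qquad\psi(z)\triangleq z^\beta\,\mathbb I\{a\le z\le b\}.$$
When $Y_i\in[a,b]$, put $\sigma_i\triangleq v_i/Y_i$. We claim that on this event
$$\mathsf E[\psi(Y_{i+1})\mid\mathcal F_{t_i}]\le\psi(Y_i)\exp\big(-\gamma\beta\min(\sigma_i^2,1)\big). \tag{9}$$

Suppose first that $\sigma_i\ge1/\gamma_0$. By Lemma 1, $Y_{i+1}\le0$ with conditional probability at least $\gamma_0$. In all cases $\psi(Y_{i+1})/\psi(Y_i)\le(b/a)^\beta\le e^{\gamma_0/2}$. The conditional mean of this ratio is therefore at most $e^{-\gamma_0/2}$, which gives (9).

Suppose next that $\sigma_i<1/\gamma_0$. For $0<\beta\le1/4$ and all real $\zeta$,
$$\big((1+\zeta)^+\big)^\beta\le1+\beta\zeta-\frac\beta{16}\min(\zeta^2,1)+8\beta^4\zeta^4. \tag{10}$$
To check (10), consider three ranges.

- For $-1<\zeta\le1$, use Taylor's theorem. The second derivative of $(1+\zeta)^\beta$ is at most $-3\beta/16$ there.
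- For $\zeta>1$, note that $1+\beta\zeta-(1+\zeta)^\beta$ is increasing.
- For $\zeta\le-1$, use $1-z+8z^4\ge1/2$ with $z=\beta|\zeta|$.

Take $\zeta=(Y_{i+1}-Y_i)/Y_i$. Conditionally on $\mathcal F_{t_i}$, Lemma 1 gives
$$\mathsf E\zeta=0,\qquad\mathsf E\min(\zeta^2,1)\ge\gamma_0^3\sigma_i^2,\qquad\mathsf E\zeta^4\le\sigma_i^2/\gamma_0^3 .$$
Since $\beta^3\le\gamma_0^6/256$, the conditional mean of the right side of (10) is at most $1-\gamma\beta\sigma_i^2$. This proves (9).

Consequently
$$\psi(Y_i)\prod_{j<i}\mathbb I\{a\le Y_j\le b\}\exp\big(\gamma\beta\min(\sigma_j^2,1)\big)$$
is a nonnegative supermartingale whose initial value is at most $b^\beta$. On the event in the lemma, its final value is at least $a^\beta e^{\gamma\beta\rho^2x}$. Markov's inequality and $(b/a)^\beta\le2$ finish the proof. ∎

### A.3. Proof of Theorem 1

**Cost.** The cell count following (1) gives $B_0\le4N_hh^{2/r}B\le392\lambda^5N_h$. Each window uses $(\lambda+2)m\le196\lambda^{4r+2}h^{-2}$ samples. At most $B_0\lambda^{6r+2}$ windows are examined. The total is at most an absolute constant times $\lambda^{10r+9}h^{-2}N_h$. Since $10r+9\le19r$, this is below the stated bound for large $\lambda$.

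**The good event.** Call an event *negligible* if its probability is $O(\lambda^{-q'})$ for every $q'$, with constants depending only on $r,\nu,q'$ and $(K_p)$. A union of $\lambda^{O(1)}$ such events is negligible.

Let $\bar g$ be the smallest integer with $2^{-\bar g}\le\eta^2/\lambda$. Then $\bar g=O(\log\lambda)$, and there are $\lambda^{O(1)}$ windows of generation at most $\bar g$. Imagine that the samples for all these windows are drawn in advance. On each block, let $X$ be the polynomial martingale from Assumption 1.

Outside a negligible event, the following three statements hold.

(E1) Every sample average is within $\eta/2$ of the corresponding $L_t$. On every block $|L-X|\le\eta/2$. Also $\sup|L|\le\lambda$, and $\operatorname{osc}_IL\le\eta$ for every window $I$ of generation $\bar g$.

To see this, apply the Marcinkiewicz–Zygmund inequality given the scenario. It bounds the $L^p$ error of an average by $C_pm^{-1/2}\|Z\|_p=O(\eta\lambda^{-1/2})$. Assumption 1 gives the same order for $\sup|L-X|$ and for $\operatorname{osc}_IL$. Doob's inequality bounds all moments of $\sup|L|$. Now use Markov's inequality with $p$ large.

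(E2) The bounds (7) hold for every window of generation at most $\bar g$. This follows from Lemma 2.

To state the third property, fix a block and a generation $g\le\bar g$, and put $\Delta=2^{-g}/B$. Split the windows of this generation in the block into two lists, by the parity of their position among the $2^g$ subintervals. Within a list, consecutive dates $\tau_I$ are at least $\Delta$ apart. The lists are deterministic, since they include inactive windows.

(E3) For every such list and every $y\in\Lambda\eta\mathbb Z$ with $|y|\le\lambda+3$, the event of Lemma 3 does not occur, where
$$a=\Lambda\eta,\qquad b=3\lambda,\qquad\rho=\frac1{9\lambda^{3r}},\qquad x=\lambda^{6r+1}.$$
Indeed there are $\lambda^{O(1)}$ such events, and each has probability at most $2\exp(-C^{-1}\lambda/\log\lambda)$ for a constant $C$.

Assume (E1)–(E3), and run SEARCH without its cap. Every sample average is within $\eta$ of $X$, so $|\hat R_I-R_I|\le2\eta$. In generation $\bar g$, (E1) gives $\hat R_I\le2\eta$. The left side of (2) is nonnegative, so no window of that generation is kept. The search therefore ends by generation $\bar g$.

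**Discarded windows.** If $I$ is discarded, then (7) and the failure of (2) give
$$\max_IX\le X_{\tau_I}+\Lambda R_I\le\hat L_I+\eta+\Lambda(\hat R_I+2\eta)\le\hat M+6\Lambda\eta. \tag{11}$$
This remains true later, because $\hat M$ never decreases.

**Kept windows.** Fix a generation and a block, and let $\hat M$ be the value used in step 3 of that generation. Choose
$$y\in\Lambda\eta\mathbb Z\cap[\hat M+7\Lambda\eta,\ \hat M+8\Lambda\eta].$$
By (E1), $|y|\le\lambda+3$. Put $Y_I\triangleq y-X_{\tau_I}$.

An active window has $X_{\tau_I}\le\hat M+\eta$. An inactive one lies inside a discarded window of the same block, where (11) applies. So every window of this generation has $Y_I\ge\Lambda\eta$. By (E1) it also has $Y_I\le3\lambda$.

If $I$ is kept, then (2) gives $\hat M-\hat L_I+\Lambda\eta<\Lambda R_I$. Since $\hat M\ge\hat L_I$,
$$Y_I\le\hat M-\hat L_I+8\Lambda\eta+\eta\le9(\hat M-\hat L_I+\Lambda\eta)<9\Lambda R_I .$$
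Suppose $I$ is not last in its list. Let $v_I$ be the conditional standard deviation of the increment of $X$ from $\tau_I$ to the next date in the list. By Lemma 1 and (7),
$$v_I\ge\gamma_1A(\tau_I,\Delta)\ge\lambda^{-r}R_I\ge\rho Y_I .$$

By (E3), at most $2\lambda^{6r+1}+2$ windows are kept in each block and generation. The total number examined is therefore at most $B_0\big(1+\bar g(4\lambda^{6r+1}+4)\big)$. For large $\lambda$ this is less than $B_0\lambda^{6r+2}$, so the cap is not reached.

**Accuracy.** When the search ends, every point of $\mathcal T$ lies in a discarded window. By (11) and (E1),
$$M\le\hat M+6\Lambda\eta+\eta/2\le\hat M+h .$$
Also $\hat M\le M+\eta/2$, because each $\tau_I$ belongs to $\mathcal T$.

Finally, let $f(\omega)\in[0,1]$ be the probability that $|\hat M-M|>h$ given the scenario. We have shown that $\mathsf E_{\mathsf Q}f=O(\lambda^{-q'})$ for every $q'$. By Cauchy–Schwarz, $\mathsf E_{\mathsf P}f\le K_2(\mathsf E_{\mathsf Q}f)^{1/2}$, which is at most $\lambda^{-q}$ for large $\lambda$. ∎

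### A.4. Proof of Theorem 3

Adding $c$ to all losses reduces the problem to $c=0$. Take $\mathsf P=\mathsf Q$ and $d=1$.

We use the following testing bound. Suppose the loss probabilities of two models differ by at least $6\varepsilon$, and the estimator has MSE at most $\varepsilon^2$ in both. By Chebyshev's inequality it identifies each model with error probability at most $1/9$. The laws of its observations are then at total variation distance at least $7/9$.

**Step 1: An excursion.** Let $\phi$ be smooth on $\mathbb R$, positive on $(0,1)$ and zero elsewhere, with $\int\phi^2=1$. Let $f$ be smooth, odd and nondecreasing, equal to 1 on $[2,\infty)$, and zero exactly on $[-1,1]$. For a Brownian motion $b$, put
$$V_u\triangleq\int_0^u\phi\,db,\qquad e_u\triangleq\mathsf E[f(V_1)\mid b_{u'},\,u'\le u]=F(u,V_u).$$
The martingale $e$ starts at 0 and is bounded by 1. Extend it by 0 before time 0 and by $e_1$ after time 1.

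Each $\partial_x^jF(u,V_u)$ is a bounded martingale with differential $\phi\,\partial_x^{j+1}F\,db$. Hence the coefficient processes of Appendix A.1 are
$$e^w_u=\phi_w(u)\,\partial_x^{j}F(u,V_u),$$
where $j$ is the number of ones in $w$, and $\phi_1=\phi$, $\phi_{0w}=\phi_w'$, $\phi_{1w}=\phi\phi_w$. They are bounded and vanish outside $(0,1)$.

The function $F(1/2,\cdot)$ is odd and strictly increasing. The event $\{V_{1/2}>0,\ |V_1|\le1\}$ has positive probability. Thus, with $\tilde e$ an independent copy of $e$,
$$\gamma_3\triangleq\mathsf E\big[\mathbb I\{e_1=0\}\min(e_{1/2}^+,\tilde e_{1/2}^+)\big]\in(0,1].$$

Set $h\triangleq12\varepsilon/\gamma_3$ and $\delta\triangleq h^{2/r}$, and choose $\varepsilon_0$ so that $h\le1/2$. By (1), it suffices to show that $k$ is at least a constant times $h^{-2}N(\delta)$. Below, $U$ is uniform on $[-1,0]$ and known at time 0. The variable $\xi$ is standard normal and independent of the scenario.

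**Step 2: Few dates.** Compare $Z=U+\xi$ with $Z=U+h+\xi$. In both models $L$ is constant in time and the assumptions hold. The loss probabilities are 0 and $h\ge6\varepsilon$. Given the values of $U$, the relative entropy between the observations is at most $kh^2/2$. Pinsker's inequality gives $k\ge h^{-2}$. This settles the case $N(\delta)\le3$.

**Step 3: Two models.** Suppose $N(\delta)\ge4$. Take $N(\delta)$ monitoring dates at least $\delta$ apart, and drop the first and the last. Put
$$n\triangleq\lfloor N(\delta)/2\rfloor-1\ge N(\delta)/5 .$$
Center a *slot* of length $\delta$ at each of $2n$ of the remaining dates. The slots lie in $[0,1]$ and have disjoint interiors. In particular $n\le1/\delta\le h^{-2}$.

At time 0, draw the following independently of each other and of $U$:

- a fair bit $\chi$;
- a slot $\Sigma_1$, uniform among the first $n$;
- a slot $\Sigma_2$, uniform among the last $n$.

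Let $E^1$ and $E^2$ be copies of $e$ run during $\Sigma_1$ and $\Sigma_2$, driven by the rescaled increments of $W$. Let $\mathcal E$ be the event that $E^1$ ends at 0. Put $\chi_0\triangleq1-\chi$ and $\chi_1\triangleq\chi$. Model $i\in\{0,1\}$ is
$$L_t=U+h\chi E^1_t+h\chi_i\,\mathbb I_{\mathcal E}E^2_t,\qquad Z=L_1+\xi .$$
The event $\mathcal E$ is known when $\Sigma_2$ begins, so $L$ is a martingale. It satisfies $|L-U|\le h$.

We check the assumptions. By Step 1 and scaling, $|L^w|\le C_wh\delta^{-\langle w\rangle}$. In particular $|L^1|\le C\delta^{(r-1)/2}\le C$, which gives the bound of order $\Delta^{1/2}$. For $\Delta\le\delta$, (4) bounds the approximation error by $C_ph(\Delta/\delta)^{r/2}=C_p\Delta^{r/2}$. For $\Delta>\delta$, the constant $X=L_s$ has error at most $2h\le2\Delta^{r/2}$. Finally, $M-U$ is independent of $U$. So $M$ has density at most 1, and Assumption 2 holds with $\kappa=2$.

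When $r=1+2H\le2$, the same bounds give
$$\|L^1_{s+\Delta}-L^1_s\|_p\le C_p\delta^H\min\big(1,(\Delta/\delta)^{1/2}\big)\le C_p\Delta^H .$$
The models therefore also belong to the volatility classes in Table 1.

**Step 4: The loss probabilities differ.** Write $M=U+hS$. Since $S$ is independent of $U$ and $|S|\le1$, the loss probability is $h\,\mathsf ES^+$.

Off $\mathcal E$, the two models have the same path. On $\mathcal E$, at most one of $E_t^1$ and $E_t^2$ is nonzero at each date. So on $\mathcal E$,
$$S^+=\max(\chi a_1,\chi_ia_2),\qquad a_j\triangleq\max_{t\in\mathcal T}(E^j_t)^+ .$$
Averaging over $\chi$ gives $(a_1+a_2)/2$ in model 0 and $\max(a_1,a_2)/2$ in model 1. The center of each slot is a monitoring date, so
$$\alpha_0-\alpha_1=\frac h2\,\mathsf E\big[\mathbb I_{\mathcal E}\min(a_1,a_2)\big]\ge\frac{\gamma_3h}2=6\varepsilon .$$

**Step 5: The observations are close.** Erase the first excursion whenever it returns to zero:
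$$\bar L_t\triangleq L_t-h\chi\,\mathbb I_{\mathcal E}E^1_t .$$
Define reference experiment $i$ by drawing scenarios from model $i$, but returning an $N(\bar L_t,1)$ variable for each query at date $t$.

Off $\mathcal E$, the path $\bar L$ involves only the bit $\chi$. On $\mathcal E$, it involves only $\chi_i$. Each bit is fair and independent of the remaining variables. So $\bar L$ has the same law for $i=0,1$, and the two reference experiments produce identically distributed observations.

Now fix a scenario and a date. A true inner sample has the law of $\bar L_t+Y+\xi$, where $Y$ is independent of $\xi$, $|Y|\le2h\le1$, and $Y$ has mean $\mu\triangleq L_t-\bar L_t$. The density of $Y+\xi$ relative to $N(0,1)$ is $\varrho(z)=\mathsf Ee^{zY-Y^2/2}$. We have $\varrho(z)\ge e^{-|z|-1}$, and Taylor's theorem in $Y$ gives
$$|\varrho(z)-1-\mu z|\le Ch^2(1+z^2)e^{|z|}.$$
Since $\mathsf E\varrho(\xi)=1$, the relative entropy of a reference sample with respect to a true one is
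$$\mathsf E[-\log\varrho(\xi)]\le\mathsf E\Big[\frac1{\varrho(\xi)}-1\Big]=\mathsf E\,\frac{(1-\varrho(\xi))^2}{\varrho(\xi)}\le C(\mu^2+h^4). \tag{12}$$

We have $|\mu|\le h$. Moreover $\mu=0$ unless $\mathcal E$ holds in the queried scenario and the queried date is interior to its slot $\Sigma_1$.

In the reference experiment, condition on the paths $\bar L$ and the indicators $\mathbb I_{\mathcal E}$ of all scenarios. Condition also on all sampling noise and on the estimator's own randomness. These variables determine every query. In a scenario where $\mathcal E$ holds, $\bar L=U+h\chi_iE^2$, and $\Sigma_1$ is independent of $(\mathbb I_{\mathcal E},U,\chi,E^2)$. Thus $\Sigma_1$ remains uniform over $n$ slots. Each query therefore has $\mathsf E\mu^2\le h^2/n$.

Apply the chain rule to the joint law of the scenarios and the observations, and use (12) with $h^2\le1/n$. The relative entropy of reference experiment $i$ with respect to model $i$ is at most $2Ckh^2/n$.

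By Pinsker's inequality and the triangle inequality, the observations in the two models are at total variation distance at most $2\sqrt{Ckh^2/n}$. By Step 4 and the testing bound, this distance is at least $7/9$. Hence $k$ is at least a constant times $h^{-2}n\ge h^{-2}N(\delta)/5$. ∎
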